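# Segmentation of Gaussian Mixed Data at Nearly Minimum Lossy Coding Length in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a polynomial-time approximation scheme, with an additive term, for the lossy coding length of Ma, Derksen, Hong, and Wright. The data are drawn from a mixture of zero-mean Gaussians in $\mathbb R^n$ with weights at least $\alpha$. The covariances are arbitrary, possibly singular, and need not be separated. For every fixed $\eta>0$, once there are $n\cdot\mathrm{poly}(1/\alpha)$ samples, the algorithm with probability 0.9 comes within a factor $1+\eta$ of the minimum coding length over *all* partitions, plus the cost of $\exp(O((\log\log(1/\alpha))^2))$ coordinates per vector. Its main step finds a nearly optimal code for a Gaussian group even when all other samples come from an arbitrary distribution. An exact exponential inequality for the coding length supplies the matching lower bound. The results extend to nonzero means when the competing groups exceed a constant size.

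**Index Terms**—Data segmentation, lossy coding, Gaussian mixtures, subspace recovery, approximation scheme, outliers.

## 1 Introduction

Data in vision, signal processing, and biology often consist of several groups, each concentrated near its own subspace. Ma, Derksen, Hong, and Wright [1] defined the segmentation of such data as the partition with the shortest lossy coding length, and searched for it by greedy merging. Their thesis was that a good segmentation can be found efficiently without first estimating the mixture.

This raises three questions. How short can the coding length be when all partitions compete? Can that length be approached in polynomial time when there are many groups of arbitrary shape? How many samples does this take? The evidence in [1] is experimental, and a recent account [2] still notes that greedy merging has no guarantee of reaching the optimum.

Let $n$ be the dimension and $\alpha$ a lower bound on the weights of the groups. Three lines of work bear on these questions:

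- *Learn the mixture first.* This takes polynomial time for a fixed number of components [3]. For separated zero-mean components, time $\mathrm{poly}(n)f(1/\alpha)$ suffices, with $f$ triply exponential [4]. With nonzero means, statistical query algorithms need superpolynomial resources even for nearly equal weights [5].
- *Recover the subspaces.* Nearest-neighbor methods [6], [7] assume that the subspaces are sufficiently different. The algorithm of [8] finds a $d$-dimensional subspace when it holds more than a fraction $d/n$ of the data. Below that fraction, the running times in [9], [10] have exponents that grow with $1/\alpha$.
- *Estimate the covariances coarsely.* The closest result is [11]. In polynomial time and from $\tilde O(n^2/\alpha^6)$ samples, it finds a list containing an estimate with relative Frobenius error $O(\alpha^{-4}\log(1/\alpha))$. This allows about $\alpha^{-8}$ directions in which the estimate is far too large. It therefore gives a nearly optimal code only for groups of dimension well above $\alpha^{-8}$.

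### 1.1 Contributions of This Paper

1. For zero-mean Gaussian mixtures, we approximate the global minimum of the coding length within any fixed factor above one, plus the cost of $\kappa$ coordinates per vector (Theorem 1). Here $\kappa$ grows more slowly than every power of $1/\alpha$ and does not depend on $n$. The time is polynomial and the sample size is linear in $n$.
2. Each group is handled regardless of how the other samples are distributed, and for all distortions at once (Theorem 2). In particular, a Gaussian of rank $d$ and weight $\alpha$ is enclosed in one of $O(\alpha^{-2})$ computed subspaces, of dimension at most $\max\{(1+\eta)d,\kappa\}$.
3. For zero-mean Gaussian data of any size and dimension, no partition beats the rate of the true components by more than a constant per vector and a square-root fluctuation (Theorem 3).

Compared with [11], the dimension at which near-optimality begins falls from polynomial to subpolynomial in $1/\alpha$, and the sample size falls from quadratic to linear in $n$. The bound of [11] remains better in very high dimension, and it allows adaptively chosen outliers.

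We use the multifilter framework of [12], [13], with repeated whitening as in [11]. Selecting neighbors by inner products goes back to work such as [6]. The new step uses the neighbors of one sample to certify many directions of large variance, at a cost only polynomial in $1/\alpha$.

### 1.2 Organization of This Paper

Section 2 states the results and the algorithm. Section 3 analyzes the algorithm for one group. Section 4 bounds the coding length of segmented data from both sides. Appendix A treats nonzero means.

## 2 Basic Ideas and Algorithm

### 2.1 Coding Length and Codes

Logarithms are natural. We count exact real operations, including eigendecompositions. Given $w_1,\dots,w_m\in\mathbb R^n$ and a distortion $\varepsilon>0$, put $\sigma^2=\varepsilon^2/n$ and

$$R(S)=\tfrac12\log\det(I+S/\sigma^2),\qquad S_A=\frac1{|A|}\sum_{i\in A}w_iw_i^T .$$

The coding lengths of a group $A$ and of a partition $\mathcal A$ are [1]

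$$L(A)=(|A|+n)R(S_A),\qquad L^s(\mathcal A)=\sum_{A\in\mathcal A}\Big(L(A)+|A|\log\frac m{|A|}\Big).\tag{1}$$

We regard each $S\succeq0$ as a code that charges a vector $w$ the amount

$$c(w,S)=R(S)+\tfrac12w^T(S+\sigma^2I)^{-1}w-\tfrac12\operatorname{tr}\big(S(S+\sigma^2I)^{-1}\big).$$

Since $\log(1+x)\ge x/(1+x)$ and $R$ is concave,

$$\operatorname{tr}\big(S(S+\sigma^2I)^{-1}\big)\le2R(S),\qquad c\ge0,\qquad |A|R(S_A)\le\sum_{i\in A}c(w_i,S).\tag{2}$$

If $w\sim\mathcal N(0,\Sigma)$, then $\mathbb Ec(w,\Sigma)=R(\Sigma)$. We measure the cost of one coordinate by

$$\ell(\Sigma)=1+\tfrac12\log(1+\|\Sigma\|/\sigma^2).$$

### 2.2 Main Results

Throughout, $0<\alpha\le\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant. The condition $\alpha\le\delta$ can always be met by lowering $\alpha$. The number $\kappa$, defined in Section 2.3, satisfies

$$\kappa\le\delta^{-12}\exp\big(C(\log\log(1/\alpha))^2\big)$$

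for an absolute constant $C$.

**Theorem 1.** *Let $m\ge n\alpha^{-12/\delta}$ vectors be drawn independently from $\sum_{a=1}^kp_a\mathcal N(0,\Sigma_a)$, where all $p_a\ge\alpha$. Given $\alpha,\delta,\varepsilon$, one can compute in time $\mathrm{poly}(m)$ a partition $\hat{\mathcal A}$ into at most $4\alpha^{-2}+1$ groups such that, with probability at least $0.9$,*

$$L^s(\hat{\mathcal A})\le(1+9\delta^{1/3})\min_{\mathcal A}L^s(\mathcal A)+3m\kappa\max_a\ell(\Sigma_a).$$

*The minimum is over all partitions, with any number of groups.*

**Theorem 2.** *Let $m\ge n\alpha^{-12/\delta}$ vectors be drawn independently from $\alpha\gamma+(1-\alpha)P'$, where $\gamma=\mathcal N(0,\Sigma)$ and $P'$ is any distribution. Algorithm 1 takes time $\mathrm{poly}(m)$ and returns at most $4\alpha^{-2}$ matrices. With probability at least $1-\alpha^2$, one of them satisfies*

$$\mathbb E_\gamma\,c(w,S)\le(1+7\delta^{1/3})R(\Sigma)+\kappa\,\ell(\Sigma)\quad\text{for every }\varepsilon>0.\tag{3}$$

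*Its range contains that of $\Sigma$, and its rank is at most $\max\{(1+4\delta^{1/3})\operatorname{rank}\Sigma,\ \kappa\}$.*

**Theorem 3.** *Let $w_i\sim\mathcal N(0,\Sigma_i)$ be independent, with $m,n,\varepsilon$ arbitrary, and put $T=\sum_iR(\Sigma_i)$. With probability at least $0.98$, every partition satisfies $L^s(\mathcal A)\ge T-10\sqrt T-6m$.*

### 2.3 Finding the Codes

Whiten a set of data that contains the target group, and consider its $D$ leading coordinates. Let $V$ be the covariance of the target there, and suppose $\operatorname{tr}V\approx D$. Then the set fits the target well in these coordinates unless $\operatorname{tr}V^2$ is noticeably larger than $D$.

To detect this, take one sample $z$ of the target and $N$ other samples, normalized to unit vectors $u$. Whatever their origin, $\langle z,u\rangle^2$ is at most about $2\log N\cdot u^TVu$. About $\alpha N$ of them come from the target, and the best of these reach about $2\log(\alpha N)\operatorname{tr}V^2/D$. For $N=\alpha^{-10/\delta}$ the two logarithms nearly agree. The neighbors of $z$ thus supply directions in which the target provably varies more than the set does, and we split the set along them.

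We use the parameters

$$b=\log\tfrac1\alpha,\quad\beta=\alpha^3,\quad\theta=\alpha^2/8,\quad J=\lceil\log_2\log_2\tfrac1\theta\rceil,\quad\rho=10^6b^2,\quad K=2\rho^{2J+1},$$

$$N=\lceil\alpha^{-10/\delta}\rceil,\quad t=\lceil(Kb^4/\delta^2)^2\rceil,\quad r=30bK\sqrt t,\quad r'=(2J+1)r,\quad\kappa=2b^2t^3.$$

For small $\delta_0$,

$$16K\log N\le t\le\alpha^{-5},\qquad r'\le\delta t/(400b).\tag{4}$$

The first $m'=\lceil m/2\rceil$ samples form the *working set*, and the rest form a *reserve*. A *node* is a vector of weights $\omega\in[0,1]^{m'}$, with mass $|\omega|=\sum_i\omega_i/m'$. We write $\mathbb E_\omega$ and $\operatorname{med}$ for its weighted mean and median.

Let $S=\mathbb E_\omega ww^T$ have positive eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $y=y(w)\in\mathbb R^d$ be the corresponding principal coordinates, scaled so that $\mathbb E_\omega yy^T=I$. There are four operations.

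- **Split$(h)$** looks for a real $\tau$ such that $\omega'=\omega\mathbf 1\{h\le\tau+2\}$ and $\omega''=\omega\mathbf 1\{h>\tau\}$ satisfy
$$|\omega'|\le|\omega|-\theta,\qquad|\omega''|\le|\omega|/2,\qquad|\omega'|^2+|\omega''|^2\le|\omega|^2.$$
If there is one, $\omega'$ and $\omega''$ become the children of $\omega$.
- **Filter$(f)$**, for $f\ge0$, creates the single child $\omega_i(1-f_i/f_{\max})$. The maximum is over the support of $\omega$.
- **Line$(q)$**, for the square $q$ of an affine function, is Split$(\log_\rho q)$. For a vector $u$, Line$(u)$ means $q=\langle u,y\rangle^2$.
- **Block$(H)$** applies to $0\preceq H\preceq2I$ with trace $t$ and rank at most $t$. It runs Line on an orthonormal eigenbasis of $H$ and on $Hy(w_i)$ for every working sample. It then runs Split$(q/r)$ and Split$(-q/r)$ for $q=y^THy$.

Work on a node stops as soon as it has a child. An operation that creates no child is said to *pass*.

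**Algorithm 1 (A List of Codes).** Start with $\omega\equiv1$. Discard nodes of mass below $\alpha/2$, and process each other node as follows.

1. Compute $S$ and $y$. If $S=0$, go to Step 5.
2. For $q=y_1^2$, run Line$(q)$ and Split$(-\log q/(7b))$. If $\operatorname{med}q<1/(100bK)$, run Filter$(q)$.
3. Run Line on every coordinate vector. For each of the $\lfloor d/t\rfloor$ consecutive blocks of $t$ coordinates, run Block$(H)$ on its projector $H$. If $q=y^THy$ has $\operatorname{med}q<(1-\delta)t$, run Filter$((q-\operatorname{med}q)_+)$.
4. Repeat the following *probe* $\lceil n\alpha^{-5}\rceil$ times. Take $N+1$ unused reserve samples. For each integer $D\in[t^3,d]$:
   - Let $z,x_1,\dots,x_N$ be their first $D$ whitened coordinates. Run Line on every $u_j=x_j/\|x_j\|$ with $x_j\ne0$.
   - Scan the $u_j$ with $\langle z,u_j\rangle^2\ge2(1+3\delta)\log N$. Keep one if its inner products with those already kept are at most $1/t$ in absolute value.
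   - If $t$ are kept, stop the scan and run Block$(\sum_{\rm kept}u_ju_j^T)$.
5. Output $S$.

The algorithm does not use $\varepsilon$.

## 3 Coding One Group among Arbitrary Data

This section proves Theorem 2. Let $G$ be the set of working samples drawn from $\gamma$, let $\mathbb E_G$ be the average over $G$, and write $\mu_q=\mathbb E_\gamma q$. At a node, put

$$M=\mathbb E_\gamma yy^T,\qquad V=\operatorname{Cov}_\gamma(y).$$

These matrices coincide here. We keep them distinct for use in Appendix A. Their leading $D\times D$ blocks are $M_D$ and $V_D$.

### 3.1 Properties of Gaussian Samples

The following facts hold for Gaussians with any mean. If $q$ is the square of an affine function, then for $x\ge1$,

$$\gamma(q>x\mu_q)\le4e^{-x/2},\qquad\gamma(q<\mu_q/x)\le2/\sqrt x.\tag{5}$$

The first follows from $q\le(1+g^2)\mu_q$ with $g$ standard normal. The second follows from $\mathbb Ee^{-\lambda q}\le(1+2\lambda\mu_q)^{-1/2}$.

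For $q=y^THy$ with $H\succeq0$ and $x\ge2$, direct calculation and hypercontractivity [14] give

$$\operatorname{Var}q\le2\operatorname{tr}(HMHM)\le2\mu_q^2,\qquad\gamma\big(|q-\mu_q|>ex\sqrt{\operatorname{Var}q}\big)\le e^{-x}.\tag{6}$$

With probability at least $1-\alpha^2/2$, the working set has three properties:

- **(G1)** $|G|\ge0.9\alpha m'$.
- **(G2)** $|\mathbb E_Gq-\mu_q|\le\beta\mu_q$ for every nonnegative quadratic polynomial $q$.
- **(G3)** If $q$ is a sum of at most $t$ squares of affine functions, all sets $\{q>x\}$ and $\{q<x\}$ have frequency in $G$ within $\beta/4$ of their probability.

Property (G2) is the usual concentration of the Gaussian sample mean and covariance [15]. The sets in (G3) are defined by a quadratic inequality in $O(tn)$ parameters, so they have VC dimension $O(tn)$ [16]. Both properties need only $O((tn+b)/\beta^2)$ samples in $G$. We assume (G1)–(G3) from now on.

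### 3.2 Splitting without Losing the Group

The *loss* of a node is $\mathbb E_G(1-\omega_i)$. The node *holds* $G$ if its loss is at most $1/4$. Such a node has mass above $\alpha/2$.

Call $h$ *narrow*, with center $h_0\in[-\infty,\infty]$, if $h>h_0+1$ on at most a fraction $\beta$ of $G$, and $h<h_0-1$ on at most a fraction $1/(100b)$.

**Lemma 4.** *Let $\omega$ hold $G$ and let $h$ be narrow.*

*(a) If Split$(h)$ creates children, then $\omega'$ increases the loss by at most $\beta$, or $\omega''$ increases it by at most $1/(100b)$.*

*(b) If Split$(h)$ passes and $\{h>\tau\}$ has mass at most $|\omega|/2$, then $\{h>\tau+2J\}$ has mass below $\theta$, and $h_0\le\tau+2J+1$.*

**Proof.** For (a), take $\omega'$ if $h_0+1\le\tau+2$, and $\omega''$ otherwise.

For (b), let $a_j|\omega|$ be the mass of $\{h>\tau+2j\}$, and suppose $a_J|\omega|\ge\theta$. For $j<J$, the threshold $\tau+2j$ meets the first two conditions of Split. Hence $(1-a_{j+1})^2+a_j^2>1$, which implies $a_{j+1}<a_j^2$. Then $a_J<2^{-2^J}\le\theta$, a contradiction. Finally, $\{h\ge h_0-1\}$ has mass at least $0.74\cdot0.9\alpha>\theta$. So it is not contained in $\{h>\tau+2J\}$. □

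**Lemma 5.** *At a node that holds $G$, every function given to Split is narrow, and every function given to Filter satisfies $\mathbb E_Gf\le\mathbb E_\omega f/(100b)$. If Line$(u)$ passes, then $u^TMu\le K\|u\|^2$. If Block$(H)$ passes, then*

$$\operatorname{tr}(HMHM)\le3K^2t,\qquad\operatorname{tr}(HM)\le(1+\delta)t.\tag{7}$$

*If the node reaches Step 4, then $M_{11}\ge3e^{-b^2}$, and for $D\le d$,*

$$\operatorname{tr}M_D\le(1+\delta)D+Kt,\qquad\operatorname{tr}V_D\ge(1-4\delta)D\ \text{ if }D\ge t^3.\tag{8}$$

**Proof.** *Line.* By (5) and (G3), $\log_\rho q$ is narrow with center $\log_\rho\mu_q$. (If $\mu_q=0$, then $q$ vanishes on $G$.) If the test passes, Lemma 4 gives

$$\mu_q\le(K/2)\operatorname{med}q\le K\,\mathbb E_\omega q.\tag{9}$$

For $q=\langle u,y\rangle^2$, we have $\mathbb E_\omega q=\|u\|^2$.

*Step 2.* By (5) and (G3), $-\log q/(7b)$ is narrow with center $-\log\mu_q/(7b)$. If its split passes, then $\mu_q\ge\alpha^{14J+7}\operatorname{med}q$. If the filter is called, (9) and (G2) give $\mathbb E_Gq\le1/(100b)$, while $\mathbb E_\omega q=1$. Otherwise,

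$$M_{11}\ge\alpha^{14J+7}/(100bK)\ge3e^{-b^2}.$$

*Block.* The tests on the eigenbasis give $\operatorname{tr}(HM)\le Kt$. The other Line tests give $y^THMHy\le Ky^TH^2y$ at every working sample. Averaging over $G$ and using (G2), we obtain

$$(1-\beta)\operatorname{tr}(HMHM)\le(1+\beta)K\operatorname{tr}(H^2M)\le2(1+\beta)K^2t.$$

This proves the first bound in (7). By (6) with $x=4b$ and (G3), we have $|q-\mu_q|\le r$ on all but a fraction $\beta$ of $G$. So $\pm q/r$ are narrow.

If both splits pass, Lemma 4 gives $|\mu_q-\operatorname{med}q|\le r'$. It also shows that $q\ge\operatorname{med}q-r'$ outside a fraction $\theta/|\omega|\le\alpha/4$ of the mass. Thus

$$t=\mathbb E_\omega q\ge(1-\alpha/4)(\operatorname{med}q-r'),$$

and (4) gives the second bound in (7).

*Step 3.* If the filter is called, then $\mathbb E_\omega f\ge t-\operatorname{med}q>\delta t$. On the other hand,

$$\mathbb E_Gf\le r'+\mathbb E_Gq-\mathbb E_G\min(q,\mu_q)\le r'+(1+\beta)\mu_q-(1-\beta)(\mu_q-r).$$

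This is at most $2r'+4\beta t\le\delta t/(100b)$, as required.

If the filter is not called, the block has $\operatorname{tr}(HM)\ge(1-2\delta)t$. Also $\|H\mathbb E_\gamma y\|^4\le\operatorname{tr}(HMHM)\le(\delta t)^2$, so $\operatorname{tr}(HV)\ge(1-3\delta)t$. Now sum over the complete blocks among the first $D$ coordinates. The remaining coordinates number fewer than $t$, and each has $M_{jj}\le K$. This proves (8). □

**Lemma 6.** *Algorithm 1 takes polynomial time, has at most $4\alpha^{-2}$ outputs, and reaches Step 4 at most $\alpha^{-5}$ times. Some output node holds $G$.*

**Proof.** Passing from a node to its children never increases the sum of squared masses. So the tree of processed nodes has at most $4\alpha^{-2}$ leaves. Every child has smaller support than its parent, so the depth is at most $m'$.

Each split lowers the mass by at least $\theta$, so a path has at most $8\alpha^{-2}$ splits. A node that reaches Step 4 either splits or is output. There are therefore at most $\alpha^{-5}$ such nodes, and the reserve suffices.

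Follow the children chosen in Lemma 4(a), for as long as the current node holds $G$.

- Moves to $\omega'$ add at most $8\alpha^{-2}\beta=8\alpha$ to the loss in total.
- Moves to $\omega''$ at least halve the mass. There are at most $2b$ of them, adding at most $0.02$.
- A filter removes a fraction $\mathbb E_\omega f/f_{\max}$ of the mass and adds at most $1/(100b)$ times this fraction to the loss. These fractions sum to at most $1+\log(2/\alpha)\le2b$, adding at most $0.02$.

The loss thus stays below $1/4$. The path is never discarded, so it ends at an output. □

### 3.3 What the Neighbors of One Sample Reveal

**Lemma 7.** *With probability at least $1-\alpha^2/2$ over the reserve, every output node that holds $G$ satisfies*

$$\operatorname{tr}V_D^2\le(1+10\delta)D\qquad(t^3\le D\le d).\tag{10}$$

**Proof.** Condition on the history up to the start of Step 4 at a node that holds $G$, and suppose (10) fails for some $D$. We show that each probe, if run, forces a split with probability at least $\alpha^4$. Consider five events.

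*(i) The sample $z$ comes from $\gamma$, and $z^TV_Dz\ge(1-\delta)\operatorname{tr}V_D^2$.* Under $\gamma$, this quadratic has mean at least $\operatorname{tr}V_D^2$. By (6), its second moment is at most three times its squared mean. The Paley–Zygmund inequality gives probability at least $\alpha\delta^2/3\ge\alpha^3/3$.

*(ii) If $z$ comes from $\gamma$, then $\langle z,u_j\rangle^2\le2(1+\delta)\log N\cdot u_j^TM_Du_j$ for all $j$.* Since $z$ is independent of the $u_j$, (5) bounds the failure probability by $4N^{-\delta}\le4\alpha^{10}$.

*(iii) Every $x_j$ from $\gamma$ has $D/2\le\|x_j\|^2\le(1+2\delta)D$.* Sum the standard deviations of the blocks, including the incomplete one. By (6) and (7), the standard deviation of $\|x_j\|^2$ is at most $3KD/\sqrt t+2Kt$. Multiplied by $2e\log N$, this is at most $\delta D/2$. By (6) and (8), the failure probability is at most $1/N$.

*(iv) If $x_j$ comes from $\gamma$ and $i\ne j$, then $\langle u_i,x_j\rangle^2\le8\log N\cdot u_i^TM_Du_i$.* By (5), the failure probability is at most $4/N^2$.

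*(v) At least $t$ of the $x_j$ come from $\gamma$ and satisfy $\langle z,x_j\rangle^2\ge2(1-2\delta)\log N\cdot z^TV_Dz$.* Given $z$, its inner product with a sample of $\gamma$ is Gaussian with variance $z^TV_Dz$. The standard lower bound on the Gaussian tail shows that each $j$ qualifies independently with probability at least $\alpha N^{\delta-1}$. The expected count is at least $\alpha^{-9}\ge2t$. Chebyshev's inequality bounds the failure probability by $4\alpha^9$.

All five events hold together with probability at least $\alpha^4$. Suppose they do, and that the probe causes no split. Each vector in (v) enters the scan, because

$$\frac{\langle z,u_j\rangle^2}{2\log N}\ge\frac{(1-2\delta)(1-\delta)(1+10\delta)}{1+2\delta}\ge1+3\delta.$$

All Line$(u_i)$ pass, so (iii), (iv), and (4) give

$$\langle u_i,u_j\rangle^2\le16K\log N/D\le t^{-2}$$

for such a $j$ and every $i\ne j$. These vectors are never rejected, so the scan keeps $t$ directions.

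By (ii), every kept direction satisfies $u^TM_Du\ge(1+3\delta)/(1+\delta)>1+\delta$, whatever its origin. Their Gram matrix has norm at most two, so $H=\sum uu^T$ is admissible for Block. But $\operatorname{tr}(HM)>(1+\delta)t$, contradicting (7).

The probability that the node survives all its probes is thus at most $e^{-n/\alpha}$. A union bound over the at most $\alpha^{-5}$ visits to Step 4 finishes the proof. □

### 3.4 From Shape to Coding Rate

**Proof of Theorem 2.** Take an output node that holds $G$ and satisfies (10). If $u\in\ker S$, then $\langle u,w\rangle$ vanishes on three quarters of $G$. By (G3), it vanishes $\gamma$-almost surely. This proves the inclusion of ranges and settles the case $S=0$.

Put $\eta=3\delta^{1/3}$. For $t^3\le D\le d$, (8) and (10) give

$$\|V_D-I\|_F^2\le18\delta D\le\eta^3D.$$

So at least $(1-\eta)D$ eigenvalues of $V_D$ are at least $1-\eta$. Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $\Sigma$, extended by zeros. Undoing the whitening and applying the min-max principle, we obtain

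$$\xi_{\lceil(1-\eta)D\rceil}\ge(1-\eta)\lambda_D.\tag{11}$$

If $d\ge t^3$, the case $D=d$ gives $d\le\operatorname{rank}\Sigma/(1-\eta)$. Otherwise $d\le\kappa$. This proves the rank bound.

Let $\varphi(x)=\frac12\log(1+x/\sigma^2)$. By concavity and (11),

$$\sum_{D=t^3}^d\varphi(\lambda_D)\le\frac1{1-\eta}\int_0^\infty\varphi\big(\xi_{\lceil(1-\eta)x\rceil}\big)\,dx=\frac{R(\Sigma)}{(1-\eta)^2}.$$

Moreover, $\xi_1\ge V_{11}\lambda_1\ge e^{-b^2}\lambda_1$. So each term with $D<t^3$ is at most $\varphi(\xi_1)+b^2/2$, and

$$R(S)\le(1-\eta)^{-2}R(\Sigma)+b^2t^3\ell(\Sigma).\tag{12}$$

Finally, the numbers $v_j=\lambda_j/(\lambda_j+\sigma^2)$ are nonincreasing and at most one. Summation by parts in (8) gives $\sum_jv_jM_{jj}\le(1+\delta)\sum_jv_j+Kt$. Since $\gamma$ is supported in the range of $S$, (2) yields

$$\mathbb E_\gamma c(w,S)=R(S)+\tfrac12\sum_jv_j(M_{jj}-1)\le(1+\delta)R(S)+Kt/2.$$

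Together with (12), this proves (3). None of the events used depends on $\varepsilon$. □

## 4 Coding Length of Segmented Data

### 4.1 No Partition Can Overfit

A small or carefully selected group can have a much lower empirical rate than its source. The next inequality shows that the extra $n$ in (1) compensates for small size. The membership cost then compensates for selection.

**Lemma 8.** *For independent $w_i\sim\mathcal N(0,\Sigma_i)$ and every fixed nonempty set $A$,*

$$\mathbb E\exp\Big(\sum_{i\in A}c(w_i,\Sigma_i)-L(A)\Big)\le1.$$

**Proof.** Rescale so that $\sigma=1$, and put $h=|A|$. For a covariance $\Sigma$ with eigenvalues $\xi_j$, define

$$v_j=\frac{\xi_j}{1+\xi_j},\qquad\Sigma'=\Sigma(I+\Sigma),\qquad F(\Sigma)=\prod_j(1+\xi_j)e^{-v_j/2}.$$

Multiplying the measure $\mathcal N(0,\Sigma)$ by $e^{c(w,\Sigma)}$ gives $F(\Sigma)\,\mathcal N(0,\Sigma')$. If $Z$ is an $n\times(h+n)$ standard Gaussian matrix, then

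$$e^{-L(A)}=\mathbb E_Z\exp\Big(-\frac1{2h}\sum_{i\in A}\|Z^Tw_i\|^2\Big).$$

Integrating over the $w_i$ shows that the expectation in the lemma equals

$$\mathbb E_Z\prod_{i\in A}F(\Sigma_i)\det(I+\Sigma_i'ZZ^T/h)^{-1/2}.$$

By Hölder's inequality, it suffices to prove, for every $\Sigma$,

$$\mathbb E_Z\det(I+\Sigma'ZZ^T/h)^{-h/2}\le F(\Sigma)^{-h}.\tag{13}$$

We may take $\Sigma$ diagonal. Let $hU_j$ be the squared distance of row $j$ of $Z$ from the span of the earlier rows. These are independent chi-squared variables with $h+n-j+1\ge h+1$ degrees of freedom. Each principal minor of $ZZ^T/h$ is at least the product of the corresponding $U_j$. Expansion in principal minors therefore gives

$$\det(I+\Sigma'ZZ^T/h)\ge\prod_j\big(1+\xi_j(1+\xi_j)U_j\big).$$

Fix a factor with $\xi>0$, and drop the index. The inequality of arithmetic and geometric means, with weights $1-v$ and $v$, gives

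$$1+\xi(1+\xi)U\ge(1+\xi)^{1+v}U^v.$$

The digamma function satisfies $\psi(x+\frac12)\ge\log x$ for $x>0$. Hence

$$\log\mathbb EU^{-hv/2}\le\int_0^{hv/2}\Big[\log\frac h2-\psi\Big(\frac{h+1}2-x\Big)\Big]dx\le\frac h2\big[v+(1-v)\log(1-v)\big].$$

Since $1-v=1/(1+\xi)$, the last two displays combine to

$$\mathbb E\big(1+\xi(1+\xi)U\big)^{-h/2}\le(1+\xi)^{-h}e^{hv/2}.$$

The product over $j$ is (13). □

**Proof of Theorem 3.** Write $c_i=c(w_i,\Sigma_i)$. There are at most $(em/h)^h$ sets of size $h$. By Lemma 8 and Markov's inequality, outside an event of probability $\sum_{h\ge1}e^{-5h}<0.01$, every nonempty $A$ satisfies

$$L(A)+|A|\log(m/|A|)\ge\sum_{i\in A}c_i-6|A|.$$

Sum this over the groups of a partition. The variable $\sum_ic_i$ has mean $T$ and, by (2), variance at most $T$. Chebyshev's inequality completes the proof. □

### 4.2 From Codes to a Segmentation

**Proof of Theorem 1.** Run Algorithm 1, and assign each sample to the output that minimizes $c(w_i,S)$. Merge all groups with fewer than $\alpha^4m$ samples into one group $B$. If $0<|B|<\alpha^4m$, enlarge $B$ to size $\lceil\alpha^4m\rceil$ with samples from the largest group, which has at least $\alpha^2m/4$ of them. This defines $\hat{\mathcal A}$. All its groups have size at least $\alpha^4m\ge n/\delta$, and $|B|\le4\alpha^2m$.

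Put $\bar R=\sum_ap_aR(\Sigma_a)$ and $\ell=\max_a\ell(\Sigma_a)$. Since $k\le1/\alpha$, the following hold for all components with probability at least $0.98$:

- Some output satisfies (3).
- The number of samples is $(1\pm\delta)p_am$.
- Every nonnegative quadratic has empirical mean at most $1+\delta$ times its expectation.

By (2), it follows that

$$\sum_{A\ne B}|A|R(S_A)\le\sum_i\min_Sc(w_i,S)\le(1+\delta)^2m\big[(1+7\delta^{1/3})\bar R+\kappa\ell\big].\tag{14}$$

For $B$, use the code $\bar\Sigma=\sum_a\Sigma_a$. Subadditivity of $R$ gives $R(\bar\Sigma)\le\bar R/\alpha$. The variable $g_i=w_i^T(\bar\Sigma+\sigma^2I)^{-1}w_i$ has mean at most $2R(\Sigma_a)$ under component $a$. By (6), $\mathbb Eg_i^2\le12\bar R^2/\alpha$. So $\sum_ig_i^2\le1200m\bar R^2/\alpha$ with probability at least $0.99$. Then (2) and the Cauchy–Schwarz inequality give

$$|B|R(S_B)\le|B|R(\bar\Sigma)+\tfrac12\sum_{i\in B}g_i\le(4\alpha+35\sqrt\alpha)\,m\bar R.\tag{15}$$

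Every group has $|A|+n\le(1+\delta)|A|$, and the membership costs at most $m\log(4\alpha^{-2}+1)$. By (14) and (15),

$$L^s(\hat{\mathcal A})\le(1+8\delta^{1/3})m\bar R+2m\kappa\ell.$$

Finally, apply Theorem 3 conditionally on the labels, and use $10\sqrt T\le\delta T+25/\delta$. This gives

$$\min_{\mathcal A}L^s(\mathcal A)\ge(1-2\delta)m\bar R-7m.$$

The last two displays prove the theorem. □

## 5 Conclusions and Discussions

For Gaussian mixtures, the thesis of [1] holds up to the errors in Theorem 1. A nearly shortest segmentation can be found in polynomial time from a number of samples linear in the dimension, although each covariance has quadratically many parameters. No separation or conditioning assumption is needed.

The result has three limitations:

1. The guarantee is purely multiplicative only when the rate is large compared with $\kappa\ell$. The size of $\kappa$ comes mainly from the one-dimensional tests. We do not know whether this term can be removed.
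2. The output may have more than $k$ groups, and we do not claim that it recovers the generating labels.
3. The exponent of $1/\alpha$ grows as the accuracy improves, and the constants are not practical.

## Appendix A: Nonzero-Mean Distributions

For groups with a mean, [1] replaces $S_A$ in (1) by the centered covariance. It also adds $\frac n2\log(1+\|\bar w_A\|^2/\varepsilon^2)$ to $L(A)$, where $\bar w_A$ is the group mean. A code is now a pair $(\nu,S)$, which charges $c(w-\nu,S)$. The inequalities (2) remain valid.

**Theorem 9.** *Theorem 2 holds for $\gamma=\mathcal N(\mu,\Sigma)$, with these codes and a modified algorithm. Theorem 1 holds for components $\mathcal N(\mu_a,\Sigma_a)$ and this coding length, with two changes: $\ell(\Sigma_a)$ becomes $\ell(\Sigma_a+\mu_a\mu_a^T)$, and the minimum is over partitions whose groups have size at least $1/\delta$.*

**Proof.** *The list.* At each node, subtract $\nu=\mathbb E_\omega w$ before computing $S$ and $y$, and output $(\nu,S)$. Perform Step 2 for every $q=(y_1-y_1(w_i))^2$ with $w_i$ in the working set.

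Each such $q$ has $\mathbb E_\omega q\ge1$, so the filter is justified as before. If Step 2 passes, then

$$V_{11}+(\mathbb E_\gamma y_1-y_1(w_i))^2\ge3e^{-b^2}\quad\text{for all }i.$$

Averaging over $G$ gives $V_{11}\ge e^{-b^2}$, which is the bound used in (12). The rest of Section 3 was written for arbitrary $\mathbb E_\gamma y$.

*The upper bound.* Let $\ell$ be the new maximum, and use $\bar\Sigma=\sum_a(\Sigma_a+\mu_a\mu_a^T)$ for $B$. Since $R(\Sigma_a+\mu_a\mu_a^T)\le R(\Sigma_a)+\ell$, inequality (15) holds with $\bar R+\ell$ in place of $\bar R$. Each group has

$$\|\bar w_A\|^2\le2\alpha^{-4}n\max_a\|\Sigma_a+\mu_a\mu_a^T\|.$$

Its mean therefore costs at most $n(\ell+3b)$, and all the means together cost at most $m\ell$. The term $2m\kappa\ell$ absorbs these additions.

*The lower bound.* In the proof of Lemma 8, drop the nonnegative cost of the mean and use the identity

$$\exp\Big(-\frac1{2h}\sum_{i\in A}\|Z^T(w_i-\bar w_A)\|^2\Big)=\int\exp\Big(-\frac1{2h}\sum_{i\in A}\|Z^Tw_i-x\|^2\Big)\frac{dx}{(2\pi)^{(h+n)/2}}.$$

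Integrate over the $w_i$, apply Hölder's inequality jointly in $(Z,x)$, and then integrate over $x$. With $c_i=c(w_i-\mu_i,\Sigma_i)$, this gives

$$\mathbb Ee^{\sum_{i\in A}c_i-L(A)}\le\prod_{i\in A}F(\Sigma_i)\Big[\mathbb E_Z\det(I+\Sigma_i'ZZ^T/h)^{-(h-1)/2}\Big]^{1/h}\le\prod_{i\in A}F(\Sigma_i)^{1/h}.$$

The last step uses Jensen's inequality and (13). Since $F\le e^{2R}$, the proof of Theorem 3 loses at most a further $2\delta T$ when all groups have size at least $1/\delta$. The factor $1+9\delta^{1/3}$ absorbs this loss. □
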